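# Estimating Transported Causal Effects from Experiments on Controllable Subsets of Variables: Uniform $z$-Transportability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *uniform $z$-transportability*, the problem of estimating a causal effect in a target domain from finitely many target observations and source experiments on a controllable set $\mathbf Z$, with an error guarantee that holds in every model. Some variables are continuous, and no smoothness is assumed. Experiments may be adaptive and may copy a value seen in one unit into another. For one controllable set we give a sound and complete polynomial-time algorithm. When it succeeds, it produces a design that yields *exact* draws from the target interventional distribution at bounded expected cost. When it fails, every design has worst-case error above a positive constant at every sample size. We then show that with several controllable sets the problem is *undecidable*. This holds even when every variable is recorded and the effect has an explicit transport formula. Among the effects that can be estimated, the sample size needed for a fixed accuracy has no computable bound.

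## 1 INTRODUCTION

A randomized trial comes with an error bound that holds however complicated the underlying mechanisms are. When the trial of interest cannot be run, one would like to recover this guarantee from the experiments that can.

The theory of transportability settles the corresponding question about distributions. Pearl and Bareinboim (2011) asked when a target effect is determined by source experiments and target observations. Lee and Honavar (2013) and Bareinboim and Pearl (2013) solved *$z$-transportability*, in which only a set $\mathbf Z$ can be controlled. Lee and Honavar proposed two further problems: several sources, and constraints on which variables can be controlled together. Both now have complete algorithms (Bareinboim and Pearl, 2014; Lee et al., 2019; Kivva et al., 2022).

A transport formula, however, need not be estimable. Robins and Ritov (1997) showed that adjustment for one continuous covariate admits no uniformly consistent estimator when the propensity score is unknown and unrestricted. Control also offers a resource that identification theory does not register: an experimenter can set a variable in one unit to the exact value it took in another. Units from different domains can thus be joined into systems that occur in neither.

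We ask which effects can be estimated with this resource, and obtain two answers.

1. With one source and one controllable set, a polynomial-time algorithm decides the question. Either the target trial can be simulated exactly, or its effect cannot be estimated uniformly at all (Theorem 1).
2. Under either of Lee and Honavar's two extensions, no algorithm decides it (Theorem 2).

The gap between identification and estimation is discussed by Maclaren and Nicholson (2019), Aronow et al. (2021) and Bellot (2026). Bhattacharyya et al. (2020) and Zeng et al. (2024) give sample bounds for discrete observational data. These works do not characterize what adaptive experiments across domains can estimate.

We borrow several tools. Hiding signs in small bins goes back to Robins and Ritov. Parity constructions over confounded sets follow Shpitser and Pearl (2006) and Evans (2018). Division of probabilities by coin tossing is due to Nacu and Peres (2005). Encoding computations in periodic tilings follows Gurevich and Koryakov (1972) and Jeandel (2010), and Scarpa et al. (2020) used tilings to prove undecidability for tensor networks. The systems assembled in Section 5 are inflations in the sense of Wolfe et al. (2019).

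Section 2 fixes notation. Section 3 defines the problem and gives two general lemmas. Section 4 presents the algorithm and proves it sound and complete. Section 5 proves undecidability, and Section 6 concludes.

## 2 PRELIMINARIES

Let $G$ be a semi-Markovian diagram on $\mathbf V$ with a fixed topological order. We write $Pa(T)$ for the parents of a set $T$, and $An(K)_T$ for the ancestors of $K$ in the induced graph $G[T]$, including $K$. A set $A\subseteq T$ is *ancestral in $T$* if $An(A)_T=A$. The source is $\Pi$ and the target is $\Pi^*$. The set $\mathbf S\subseteq\mathbf V$ consists of the variables to which selection variables point.

Variables in a given set $\mathbf H\subseteq\mathbf V$ are *continuous*, with values in $[0,1]$. The others are *discrete*, with between $2$ and $k$ values. Integrals over discrete variables are sums.

In each domain, a *model* has an independent hidden variable for each bidirected edge and an everywhere-defined conditional density $p_V(v\mid pa_V,u_V)$ for each $V$. If $V\notin\mathbf S$, the domains share $p_V$ and the laws of the hidden parents of $V$. Our only regularity assumption is that $p_V\ge\gamma$ for discrete $V$, where $\gamma\in(0,1/(4k)]$ is known.

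The *c-factor* of $B\subseteq\mathbf V$ is $Q[B]=\int\prod_{V\in B}p_V\,dP(\mathbf u)$. It is the density of $B$ when all other variables are set. A star marks target quantities. The following facts are standard (Tian and Pearl, 2002; Lee and Honavar, 2013).

- **(Q1)** If $A$ is ancestral in $B$, integrating $Q[B]$ over $B\setminus A$ gives $Q[A]$.
- **(Q2)** If no bidirected edge joins the disjoint sets $A$ and $B$, then $Q[A\cup B]=Q[A]Q[B]$.
- **(Q3)** If $B\cap\mathbf S=\emptyset$, then $Q^*[B]=Q[B]$.

For disjoint $\mathbf X,\mathbf Y$ put $R=An(\mathbf Y)_{\mathbf V\setminus\mathbf X}$. By (Q1), $Q^*[R]$ is the target density of $R$ under $do(\mathbf x)$.

We use two further results.

**Fact A** (Huber, 2016, Theorem 1). *Let $C>1$ and $0<\delta<1$. Tosses of a coin of unknown bias $p\le(1-\delta)/C$ can be turned into one toss of a coin of bias $Cp$, using at most $9.5C/\delta$ tosses on average.*

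**Fact B.** *Let $\Omega_0,\Omega_1,\Omega_2$ be probability spaces and $\kappa_j:\Omega_j\times\Omega_{j+1}\to[0,1]$ be kernels, with indices modulo 3. There are complex numbers $\lambda_i$ with $|\lambda_i|\le i^{-3/2}$ such that, for every $a\ge1$,*
$$\int\prod_{j\in\mathbb Z/3a}\kappa_j(\omega_j,\omega_{j+1})\,d\omega=\sum_{i\ge1}\lambda_i^a .$$

Indeed, each kernel has Hilbert–Schmidt norm at most 1. By the inequalities of Weyl, Horn and Hölder, the eigenvalues of $\kappa_0\kappa_1\kappa_2$ satisfy $\sum_i|\lambda_i|^{2/3}\le1$. Ordering them by modulus gives the bound, and Lidskii's trace theorem gives the identity (Simon, 2005, Chapters 1–3).

## 3 UNIFORM $z$-TRANSPORTABILITY

A *study* is a domain together with a controllable set. In $z$-transportability the studies are $(\Pi^*,\emptyset)$ and $(\Pi,\mathbf Z)$.

**Definition 1** (Design). A *design* is a randomized measurable procedure that opens *units* in the available studies. Each unit has fresh hidden variables, and its observable variables are realized in topological order. Each variable is either *generated* by its mechanism and observed or, if controllable, *set* to a value of the design's choice. The design may interleave units and base every decision on all it has seen. Its *cost* is the number of units opened.

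We may assume that every unit is completed. Suppose unit $i$ has record $\mathbf v^i$, and $B_i$ is its set of generated variables. Given the design's random seed, the density of the generated values is
$$\prod_i Q^{i}[B_i](\mathbf v^i),\tag{1}$$
where $Q^i$ refers to the domain of unit $i$. To see this, condition on all hidden variables, apply the chain rule, and integrate the hidden variables unit by unit.

**Definition 2** (Uniform Transportability). Let $\psi$ be a $[0,1]$-valued function of the model. Put
$$r_n(\psi)=\inf\ \sup_{\text{models}}E|\hat\psi-\psi|,$$
where the infimum is over designs with output $\hat\psi\in[0,1]$ and expected cost at most $n$ in every model. We call $\psi$ *estimable* if $r_n(\psi)\to0$. The effect of $\mathbf X$ on $\mathbf Y$ is *uniformly transportable* if $E^*_{\mathbf x}g(\mathbf Y)$ is estimable for every $\mathbf x$ and every measurable $g$ with values in $[0,1]$. For the two studies above we say *uniformly $z$-transportable*.

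For lower bounds, divide each half of $[0,1]$ into $d$ equal intervals. A continuous value then has a *sign* (its half) and a *label* (its interval within that half). A run of a design has a *collision* if two generated values of the same variable have the same label. Set values do not count.

**Lemma 1.** *Fix $N$. Suppose that for every $d$ there are two priors on models such that:*

1. *under the first, each generated label is uniform given the past;*
2. *the two prior averages of (1) agree on all collision-free runs with at most $N$ units;*
3. *the two prior means of $\psi$ differ by $\Delta$.*

*Then $r_n(\psi)\ge(\Delta-n/N)/2$.*

*Proof.* Under the first prior, a run has more than $N$ units or a collision with probability at most $n/N+|\mathbf H|N^2/d$. The two laws of the run agree off this event, so the same quantity bounds their total variation distance. A design with worst-case error $r$ therefore satisfies $\Delta\le2r+n/N+|\mathbf H|N^2/d$. Let $d\to\infty$. □

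For upper bounds, call a function $f$ of the model and of a record $\mathbf v$ *tossable* if some design, given $\mathbf v$, outputs heads with probability exactly $\alpha f(\mathbf v)$ at bounded expected cost. The constant $\alpha>0$ and the cost bound must not depend on the model or on $\mathbf v$.

**Lemma 2.** *Finite sums and products of tossable functions are tossable. So is the reciprocal of a tossable function that is bounded below by a positive constant.*

*Proof.* For a product, toss all the coins. For a sum, thin the coins to a common $\alpha$ and toss one chosen uniformly.

For a reciprocal, let the coin have bias $p\ge2\delta>0$. Since $(1-p)/(1-\delta)\le1-\delta$, Fact A supplies coins of bias $(1-p)/(1-\delta)$. Draw $J\ge0$ with $\Pr(J=j)=\delta(1-\delta)^j$, and output heads if $J$ such coins all land heads. This has probability $\sum_j\delta(1-p)^j=\delta/p$. Wald's identity bounds the expected cost. □

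## 4 AN ALGORITHM FOR UNIFORM $z$-TRANSPORTABILITY

An edge $W\to V$ is *continuous* if $W\in\mathbf H$, and *locked* if $W\in\mathbf H\setminus\mathbf Z$. The value carried by a locked edge cannot be copied into another unit.

**Definition 3** (Blocks, Clusters, Core). Let $T\subseteq\mathbf V$, and consider only edges of $G[T]$.

- The *blocks* of $T$ are its connected components under bidirected and locked edges.
- The *clusters* of $T$ are its connected components under bidirected and continuous edges.
- An *anchor path* is a path, possibly of length zero, that ends in $\mathbf S$. It may use bidirected and locked edges in either direction, and other continuous edges from tail to head only.
- $\mathrm{core}(T)$ is the set of variables of $T$ at which an anchor path starts.

The core is monotone in $T$. It is a union of blocks of $T$, as is each of its clusters. No continuous edge enters it from the rest of $T$. Each cluster $K$ of a core satisfies $\mathrm{core}(K)=K$.

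The algorithm in Figure 1 divides $R$ into *pieces*. The clusters of $\mathrm{core}(R)$ are to be drawn from the target, and the remaining blocks of $R$ from the source.

```
function uIDz(Y, X, G, S, Z, H)
1  R ← An(Y)_{V∖X}
2  for each block K of R outside core(R):  if SOURCE(K) ≠ K, FAIL
3  for each cluster K of core(R):          if TARGET(K) ≠ K, FAIL
4  return the design of Lemma 6

function SOURCE(K)
1  T ← V∖(Z∖K)
2  repeat until T is unchanged:
       A ← An(K)_T;  T ← the union of the blocks of A that meet K
3  return T

function TARGET(K)
1  T ← V
2  repeat until T is unchanged:
       A ← An(K)_T;  T ← the cluster of core(A) that contains K
3  return T
```

Figure 1: The algorithm $\mathbf{uID^z}$. TARGET is well defined because $K=\mathrm{core}(K)\subseteq\mathrm{core}(A)$.

There are at most $|\mathbf V|$ pieces, each requiring at most $|\mathbf V|$ linear-time rounds. When $\mathbf H=\emptyset$, blocks and clusters are c-components, and the test is that of Lee and Honavar's $\mathbf{sID^z}$.

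**Theorem 1** (Soundness and Completeness). *An effect is uniformly $z$-transportable if and only if $\mathbf{uID^z}$ succeeds. Moreover:*

1. *If it succeeds, a design outputs an exact draw from $P^*_{\mathbf x}(\mathbf y)$ at an expected cost bounded in terms of $|\mathbf V|$, $k$ and $\gamma$. Hence $r_n=O(n^{-1/2})$.*
2. *If it fails, there are $g$ and $\Delta>0$ with $r_n(E^*_{\mathbf x}g(\mathbf Y))\ge\Delta/2$ for all $n$ and $\mathbf x$. This holds even if all continuous conditional densities lie in $[1/2,3/2]$.*

### 4.1 EXAMPLES

Let $W$ be continuous and $X,Y$ binary, with edges $W\to X\to Y$ and $W\to Y$.

First add $X\leftrightarrow Y$, and take $\mathbf S=\{W\}$ and $\mathbf Z=\{X\}$. The effect has the transport formula $\int P_x(y\mid w)\,dP^*(w)$. Yet $\mathrm{core}(R)=\{W,Y\}$, and the algorithm fails. It succeeds if either $\mathbf S=\emptyset$ or $\mathbf Z=\mathbf V$. Lee and Honavar's main theorem says that, for identification, domain differences and limited control can be checked separately. This example shows that for estimation they cannot.

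Next omit $X\leftrightarrow Y$ and take $\mathbf S=\{W,Y\}$. The effect is identifiable from the target alone, and neither mechanism in its formula is shared with the source. With $\mathbf Z=\emptyset$ the algorithm fails, as in Robins and Ritov (1997). With $\mathbf Z=\{W\}$ it succeeds. The design takes a target unit with $X=x$, copies its value $w$ into source units, and uses them to accept the target unit with probability proportional to $1/P(x\mid w)$.

### 4.2 SOUNDNESS

Let $q[B]$ be the integral of $Q[B]$ over $B\cap\mathbf H$. It is the probability that the discrete variables of $B$ take given values when the variables outside $B$ are set. Thus $\gamma^{|\mathbf V|}\le q[B]\le1$. The next two lemmas apply in either domain.

**Lemma 3.** *Suppose $q[B]$ is tossable. If $A$ is ancestral in $B$, or is a union of clusters of $B$, then $q[A]$ is tossable.*

*Proof.* In the first case $q[A]$ is a finite sum of values of $q[B]$, by (Q1).

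In the second case, let $B_{\le V}$ and $B_{<V}$ be initial segments of $B$ in the topological order. They are ancestral in $B$. No bidirected or continuous edge joins $A$ to $B\setminus A$, so $q[B_{\le V}]=q[A_{\le V}]\,q[(B\setminus A)_{\le V}]$. Telescoping gives
$$q[A]=\prod_{V\in A}q[B_{\le V}]\big/q[B_{<V}],$$
and Lemma 2 applies. □

Fix a domain and a set $\mathbf Z'$ that can be set there, and put $T_0=\mathbf V\setminus\mathbf Z'$. Call $T\subseteq T_0$ *extractable* if there are a set $F\subseteq T_0\setminus T$ of discrete variables and a tossable weight $\omega$ such that $Pa(T)\subseteq T\cup F\cup\mathbf Z'$ and
$$\int\omega\,Q[T_0]\;d\big(T_0\setminus(T\cup F)\big)=Q[T].\tag{2}$$
The set $T_0$ is extractable, with $F=\emptyset$ and $\omega=1$.

**Lemma 4.** *Let $T$ be extractable.*

(a) *$q[T]$ is tossable.*

(b) *Every ancestral subset of $T$ is extractable.*

(c) *Let $B\subseteq T$ with $q[B]$ tossable. If no bidirected edge joins $B$ to $T\setminus B$, and no continuous edge goes from $B$ to $T\setminus B$, then $T\setminus B$ is extractable.*

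*Proof.* (a) Given $\mathbf v$, run one unit with $\mathbf Z'$ set as in $\mathbf v$. Output heads if its record agrees with $\mathbf v$ on $F\cup(T\setminus\mathbf H)$ and the $\omega$-coin for that record lands heads.

(b) Integrate (2) further and use (Q1).

(c) Replace $\omega$ by $\omega/q[B]$ and $F$ by $F\cup(B\setminus\mathbf H)$. The function $q[B]$ involves neither $B\cap\mathbf H$ nor the variables integrated in (2). The function $Q[T\setminus B]$ does not involve $B\cap\mathbf H$. By (Q2), the new integral is $Q[T\setminus B]\,q[B]/q[B]$. The condition on parents holds because $T\setminus B$ has no parent in $B\cap\mathbf H$. □

**Lemma 5.** (a) *For any set $K$, SOURCE$(K)$ is extractable in the source with $\mathbf Z'=\mathbf Z\setminus K$.*

(b) *For any cluster $K$ of $\mathrm{core}(R)$, TARGET$(K)$ is extractable in the target with $\mathbf Z'=\emptyset$.*

*Proof.* (a) We show by induction over rounds that $T$ is extractable and $q[T\setminus\mathbf Z]$ is tossable. Initially $q[\mathbf V\setminus\mathbf Z]$ is tossable by a single experiment.

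Let a round pass from $T$ to $A$ to $T'$, and put $B=A\setminus T'$. The set $A$ is extractable by Lemma 4(b). Since $A\setminus\mathbf Z$ is ancestral in $T\setminus\mathbf Z$, Lemma 3 makes $q[A\setminus\mathbf Z]$ tossable.

We have $B\cap\mathbf Z=\emptyset$, because $A\cap\mathbf Z\subseteq K\subseteq T'$. Every continuous edge within $A\setminus\mathbf Z$ is locked, so $B$ and $T'\setminus\mathbf Z$ are unions of clusters of $A\setminus\mathbf Z$. Hence $q[B]$ and $q[T'\setminus\mathbf Z]$ are tossable. A continuous edge from $B$ to $T'$ would be locked and would join different blocks, so none exists. Lemma 4(c) shows that $T'$ is extractable.

(b) Again let a round pass from an extractable $T$ to $A$ to $T'$. Then $A$ is extractable. Put $B=A\setminus\mathrm{core}(A)$.

We claim that $E=\mathrm{SOURCE}(B)$ equals $B$. We know that $E=An(B)_E$ and that every block of $E$ meets $B$. Consider the sets visited so far by TARGET, from $\mathbf V$ down to $A$, followed by $B$. Each contains $B$, and each is an ancestral subset or a union of blocks of its predecessor. Either kind of step preserves containment of $E$. Hence $E\subseteq B$, which proves the claim.

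By part (a), Lemma 4(a) and (Q3), $q^*[B]=q[B]$ is tossable. Lemma 4(c) makes $\mathrm{core}(A)$ extractable. Lemmas 4(a) and 3 then make $q^*[\mathrm{core}(A)\setminus T']$ tossable. A second use of Lemma 4(c) extracts $T'$. □

**Lemma 6** (Sufficiency). *If $\mathbf{uID^z}$ succeeds, part 1 of Theorem 1 holds.*

*Proof.* By Lemma 5, each piece $K_i$ is extractable in its domain, with data $(\mathbf Z'_i,F_i,\omega_i)$. Open one unit per piece, and build a record $\mathbf w$ in topological order as follows.

- On $K_i$, the record takes the value generated in unit $i$.
- On $\mathbf X$ it equals $\mathbf x$, and elsewhere it takes fixed default values.
- In unit $i$, each variable of $\mathbf Z'_i$ is set to its value in $\mathbf w$.

Accept if every unit $i$ agrees with $\mathbf w$ on $F_i$ and its $\omega_i$-coin lands heads.

By (1) and (2), the density of building $\mathbf w$ and accepting is a fixed positive constant times $\prod_iQ^i[K_i](\mathbf w)$. Source pieces avoid $\mathbf S$, and no bidirected edge joins two pieces. So this product is $Q^*[R](\mathbf w)$, which integrates to 1.

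The acceptance probability is therefore that constant, and an accepted record has the required law. Repeat until acceptance. Averaging $g$ over independent draws gives $r_n=O(n^{-1/2})$. □

### 4.3 COMPLETENESS

**Lemma 7** (Necessity). *If $\mathbf{uID^z}$ fails, part 2 of Theorem 1 holds.*

*Proof.* Let a subroutine return $T\supsetneq K$. Then $T=An(K)_T$, and one of two cases holds.

- **Case I** (SOURCE fails). The set $T$ is one block, and $T\setminus K$ avoids $\mathbf Z$. Call bidirected and locked edges *links*.
- **Case II** (TARGET fails). The set $T$ is one cluster, $\mathrm{core}(T)=T$ and $\mathrm{core}(K)=K$. Call bidirected and continuous edges *links*.

In both cases $K$ and $T$ are each connected by links. Also $T\not\subseteq R$, since otherwise $K$ would not be a whole block of $R$, or a whole cluster of $\mathrm{core}(R)$.

*The first prior.* Split each discrete alphabet into two nonempty classes, so that every variable has a sign $\sigma_V=\pm1$. In all our models labels are uniform, and a value is uniform given its sign and label. Only the law of the sign remains to be specified.

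For each $W\in R\setminus\mathbf Y$ choose a child $\nu(W)\in R$. For $V\in R$ put $\beta_V=\sigma_V\prod_{W:\nu(W)=V}\sigma_W$. Then $\prod_{V\in R}\beta_V=\prod_{Y\in\mathbf Y}\sigma_Y$. If the signs on $R$ are independent and uniform, so are the $\beta_V$.

Put $f_V=1+\beta_V/4$ for $V\in R\setminus K$, and $f_V=1$ otherwise. The first prior is the single model in which $\sigma_V$ has conditional probability $f_V/2$ in both domains.

*The second prior.* We add perturbations indexed by $j\in\{0\}\cup\{\pm1\}^{T\setminus K}$. Perturbation $j$ is supported on $D_j$, where $D_0=K$ and $D_s=T$ for a sign vector $s$.

For each $W\in T\setminus K$ choose a child $\nu'(W)\in T$, and put
$$h_{s,V}=\prod_{W:\nu'(W)=V}s_W\,1[\sigma_W=s_W].$$
Define
$$\varphi_{0,V}=\beta_V,\qquad 
\varphi_{s,V}=\begin{cases}\beta_V\,h_{s,V},&V\in K,\\ \sigma_V\,\big(f_V|_{\sigma_V=s_V}\big)\,h_{s,V},&V\in T\setminus K.\end{cases}$$
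Let $\epsilon=2^{-|\mathbf V|-3}$. At one fixed $V\in K$, multiply $\varphi_{0,V}$ by $\epsilon^{|T\setminus K|}$ and every $\varphi_{s,V}$ by $-1$. With $\eta=\epsilon^{|T|}$ and $\chi=\prod_{V\in K}\beta_V$, we then have
$$\prod_{V\in K}\epsilon\varphi_{0,V}=\eta\chi,\qquad \sum_s\prod_{V\in T}\epsilon\varphi_{s,V}=-\eta\chi\prod_{V\in T\setminus K}f_V.\tag{3}$$

For each $j$, give each link within $D_j$ its own random sign, called a *pad*.

- On a bidirected link, the pad is a uniform coordinate of the hidden variable, so it is fresh in each unit.
- On a link $W\to V$, the pad is read at the label of $W$ from a table of $d$ independent uniform signs. The prior draws these tables once, independently.

Let $\xi_{j,V}$ be the product of the $j$-pads on links at $V$. Give $\sigma_V$ the conditional probability
$$\tfrac12\Big(f_V+\epsilon\sum_{j:V\in D_j}\varphi_{j,V}\,\xi_{j,V}\Big)$$
in both domains, with one exception: in Case II the source keeps $f_V/2$ for $V\in\mathbf S$.

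Each $\varphi_{j,V}$ is odd in $\sigma_V$ and otherwise depends only on parents of $V$. The probabilities lie in $[1/4,3/4]$. So these are admissible models with the stated density bounds.

*The priors agree on collision-free runs.* Expand (1). A term chooses, for each generated occurrence $(i,V)$ of a variable in a unit, either $f_V$ or one perturbation $j$. In the latter case we say that $(i,V)$ is *marked $j$*. The term averages to zero unless every pad occurs an even number of times. Consider a term that survives.

On a bidirected or locked link, the pad used in unit $i$ is used in no other unit. For a locked link this holds because its tail is always generated and there are no collisions. Hence, in any unit, one end of such a link in $D_j$ is marked $j$ if and only if the other is.

In Case II, consider a link $W\to V$ in $D_j$ with $W\in\mathbf Z$, and suppose $(i,W)$ is marked $j$ in a source unit. No other generated occurrence of $W$ has its label. The pad must therefore recur at an occurrence $(i',V)$ marked $j$, in a unit where $W$ has that label. Either $i'=i$ or $W$ was set in $i'$. In both cases $i'$ is a source unit.

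Marks in source units thus propagate along anchor paths in $D_j$. They would reach $\mathbf S$, where the source has no perturbation. So in Case II only target units are marked. Target units have distinct labels, and the argument for locked links applies to all their links.

By connectivity, the variables marked $j$ in a unit are none or all of $D_j$. Every $D_j$ contains $K$, so a unit uses at most one $j$. Conversely, the pads cancel in every term of this form.

By (3), the averaged likelihood therefore factors over units. In Case II a source unit contributes its unperturbed factor. Any other unit, with generated set $B$, contributes that factor times
$$1+\eta\chi\,\big(1[K\subseteq B]-1[T\subseteq B]\big).\tag{4}$$
In a target unit $B=\mathbf V$. In a source unit of Case I, $T\setminus K\subseteq B$. So (4) always equals 1.

*The priors disagree on the effect.* Expand the single factor $Q^*[R]$ in the same way. Each pad can occur only at the two ends of its link, so we obtain (4) with $B=R$. Since $K\subseteq R$ and $T\not\subseteq R$, this is $1+\eta\chi$.

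Let $g=(1+\prod_Y\sigma_Y)/2$. Its mean under $do(\mathbf x)$ is $1/2$ for the first prior and $1/2+\Delta$ for the second, where $\Delta=\eta\,4^{-|R\setminus K|}/2$. Apply Lemma 1 and let $N\to\infty$. □

Lemmas 6 and 7 prove Theorem 1.

*Remark.* The proofs also apply when the variables in $\mathbf H$ are categorical with $2d$ values. By the last inequality in the proof of Lemma 1, a sufficiently small fixed error then costs either $O(1)$ or $\Omega(\sqrt d)$ units as $d$ grows.

## 5 SEVERAL CONTROLLABLE SETS

We now allow target observations together with studies on controllable sets $\mathbf Z_1,\dots,\mathbf Z_m$. Our instances have no selection variables. They can be read as several sources, or as one population in which a set of variables can be controlled together only if it lies in some $\mathbf Z_i$.

**Theorem 2** (Undecidability). *From a Turing machine one can compute a diagram and a list of controllable sets with the following properties. There are nine binary treatments and nine binary outcomes, and all other variables are continuous roots.*

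1. *The effect $P^*_{\mathbf x}(\mathbf y)$ has a transport formula.*
2. *If the machine halts on blank input, the effect is uniformly transportable.*
3. *If the machine does not halt within $N$ steps, then $r_n(E^*_{\mathbf x}g(\mathbf Y))\ge(6^{-9}-n/N)/2$, where $g$ is the parity of the outcomes.*

*Hence uniform transportability is undecidable.*

The diagram will be laid out on a small torus. Joining units amounts to tiling a larger torus that covers it. The larger systems determine the effect, but they are available in the necessary sizes only if the machine halts.

### 5.1 THE CONSTRUCTION

A *tile system* is a finite set with a horizontal and a vertical compatibility relation.

**Lemma 8.** *From a Turing machine one can compute a tile system with two properties. If the machine halts, the system tiles every torus whose sides are both sufficiently large. If the system tiles an $\ell\times\ell$ torus with $\ell$ odd, the machine halts within $\ell$ steps.*

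*Proof.* Use machines with a one-way tape that never leave its left end, and let halting configurations repeat. Color the sites of $\mathbb Z^2$ under these local rules.

- Some entire columns are *walls* and some entire rows are *floors*. No two walls, and no two floors, are adjacent.
- Each site has two bits. The first flips at each step east that does not enter a wall. The second flips at each step north that does not enter a floor.
- Each site off the walls and floors holds a tape symbol and possibly a head state. Just above a floor the symbol is blank, and a head, in the initial state, is present exactly when the west neighbor is a wall.
- Every other such site follows from the three sites below it by one step of the machine. No head may move onto a wall, and a head just below a floor must be halted.

Take the legal $3\times3$ patterns as tiles, compatible when they overlap correctly. Tilings correspond to colorings with the same periods.

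If the machine halts, any sufficiently large torus can be colored with one wall and one floor. On a torus with odd sides, the two bits force a wall and a floor. The rectangles they bound contain halting computations. □

Take the $3\times3$ torus, with its cells, sides and corners. A *type* is a pair $(c,t)$ of a cell and a tile. For a side $e$, consider unordered pairs of types, possibly equal, whose cells contain $e$. Such a pair is *allowed* if its cells differ and its tiles are compatible across $e$. Otherwise it is *forbidden*.

The continuous roots are called *wires*.

- Each side carries one wire for each pair forbidden at that side. This wire is an *output* of the types in the pair.
- Each corner carries one wire. It is an output of every type whose cell has that corner at its south-west.

Each cell $c$ has a treatment $X_c$ and an outcome $Y_c$, valued in $\{\pm1\}$, with edges $X_c\to Y_c$ and $X_c\leftrightarrow Y_c$. Every wire on the sides and corners of $c$ is a parent of $Y_c$.

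There is one study for each type $(c,t)$. Its controllable set consists of $X_c$ and all wires on the boundary of $c$ that are not outputs of $(c,t)$.

Let $\mu_c(\mathbf w)=Q[\{Y_c\}]$, the probability of $y_c$ under $do(x_c)$ given the wires $\mathbf w$. Then
$$P^*_{\mathbf x}(\mathbf y)=\int\prod_c\mu_c(\mathbf w)\,dP^*(\mathbf w)=\int\prod_cP_{x_c}(y_c\mid\mathbf w)\,dP^*(\mathbf w).\tag{5}$$
This proves part 1 of Theorem 2.

### 5.2 HALTING MACHINES GIVE ESTIMABLE EFFECTS

Let $\Lambda$ be the set of complex sequences with $|\lambda_i|\le i^{-3/2}$, and put $p_a(\lambda)=\sum_i\lambda_i^a$.

**Lemma 9.** *Let $\lambda\in\Lambda$ depend on the model, with all $p_a(\lambda)\in[0,1]$. If $p_a(\lambda)$ is estimable for every $a\ge a_0$, then $p_1(\lambda)$ is estimable.*

*Proof.* Near $z=0$,
$$\sum_{a\ge a_0}p_a(\lambda)z^a=\sum_i\frac{(\lambda_iz)^{a_0}}{1-\lambda_iz}.$$
The right side is meromorphic on $\mathbb C$. Its poles and residues give the nonzero $\lambda_i$ with their multiplicities. So the $p_a$ with $a\ge a_0$ determine $p_1$.

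The set $\Lambda$ is compact in the product topology, and every $p_a$ is continuous on it by dominated convergence. Hence, for each $\epsilon>0$, there are $a_1$ and $\delta>0$ such that on $\Lambda$
$$\max_{a_0\le a\le a_1}|p_a(\lambda)-p_a(\lambda')|\le\delta\quad\Longrightarrow\quad|p_1(\lambda)-p_1(\lambda')|\le\epsilon.$$
Otherwise a limit of counterexamples would contradict the previous paragraph.

Estimate these finitely many $p_a$ on a finite grid, so that all are within $\delta/2$ with probability at least $1-\epsilon$. Choose any $\lambda'\in\Lambda$ that fits the estimates to within $\delta/2$, and output the real part of $p_1(\lambda')$, clipped to $[0,1]$. If there is no such $\lambda'$, output 0. The expected error is at most $2\epsilon$. □

*Proof of Theorem 2, part 2.* Fix $\mathbf x,\mathbf y$. Repeat the diagram periodically over the $3a\times3b$ torus, with independent copies of all wires. Let $\Psi(a,b)$ be the expectation of the product of the $9ab$ copies of the functions $\mu_c$. By (5), $\Psi(1,1)=P^*_{\mathbf x}(\mathbf y)$.

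Suppose this torus has a tiling. For each of its cells, open one unit in the study given by the cell's position modulo 3 and its tile. Adjacent types form allowed pairs, so each wire copy is an output of at most one of the cells it touches.

Generate each wire copy in that cell's unit, or in the unit of any touching cell if there is no such cell. Set it to the same value in the units of the other touching cells, where it is controllable. Set each unit's treatment as in $\mathbf x$. The probability that every unit's own outcome agrees with $\mathbf y$ is $\Psi(a,b)$.

If the machine halts, Lemma 8 therefore makes $\Psi(a,b)$ estimable whenever $a,b\ge a_0$, for some $a_0$.

Fix $b\ge a_0$. Let $\omega_j$ collect the wires on the $j$th vertical grid line, including its corners. Multiply the functions $\mu_c$ in the column between lines $j$ and $j+1$, and integrate out the wires on that column's horizontal sides. The result is a kernel $\kappa_j(\omega_j,\omega_{j+1})\in[0,1]$ that depends on $j$ only modulo 3, and not on $a$.

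By Fact B, $\Psi(a,b)=p_a(\lambda)$ for all $a\ge1$ and some $\lambda\in\Lambda$. Lemma 9 shows that $\Psi(1,b)$ is estimable. This holds for every $b\ge a_0$. The same argument with horizontal grid lines shows that $\Psi(1,1)$ is estimable. Since $\mathbf Y$ has finitely many values, the effect is uniformly transportable. □

### 5.3 LONG COMPUTATIONS FORCE LARGE SAMPLES

*Proof of Theorem 2, part 3.* We define a prior for each $\theta\in\{\pm1\}$. All wires are uniform. For each side $e$, draw a table $\rho_e$ of independent uniform signs. It is indexed by the tuple of labels of all wires on $e$ and on its two corners. Put $\Phi_c=\theta\prod_e\rho_e$, the product being over the four sides of $c$.

Let the hidden parent $u$ of $X_c$ and $Y_c$ be a uniform sign, and define
$$p(x\mid u)=\tfrac12\big(1+\tfrac12xu\big),\qquad p(y\mid x,u,\mathbf w)=\tfrac12\big(1+\tfrac16\,y\,(1-2xu)\,\Phi_c\big).$$
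All these probabilities are at least $1/4$.

If $X_c$ is generated, the pair $(X_c,Y_c)$ is uniform given the wires, because $E_u[(1+xu/2)(1-2xu)]=0$. If $X_c$ is set, $Y_c$ has mean $\Phi_c/6$.

Under $do(\mathbf x)$ each side's sign occurs twice, so $E\prod_cY_c=(\theta/6)^9$. The means of $g=(1+\prod_cY_c)/2$ under the two priors thus differ by $6^{-9}$.

Consider a collision-free run with at most $N$ units. Up to a constant, its likelihood (1) is
$$\prod_i\big(1+y^i\,\Phi^i/6\big).$$
The product is over units in which a treatment was set. Each such unit has a type, and $y^i,\Phi^i$ refer to its cell. Expand the product over subsets $A$ of these units. The term of $A$ depends on $\theta$ only through $\theta^{|A|}$. It averages to zero unless every table entry occurs an even number of times. We show that this condition forces $|A|$ to be even.

Suppose two distinct units use the same entry of $\rho_e$. Their types cannot be a forbidden pair, since both units would then have generated that pair's wire with the same label. So they lie in different cells and have compatible tiles. In particular, no three units use one entry.

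Each unit of $A$ therefore has exactly one partner in $A$ across each of its sides. This defines permutations $\mathrm{east}$ and $\mathrm{north}$ of $A$.

These permutations commute. Starting from a unit $i$, both routes to the north-east cell cross only sides that end at the north-east corner of the cell of $i$. The two units reached thus have the same label on that corner. It is an output of both, so both generated it. As there are no collisions, they are the same unit.

So $\mathbb Z^2$ acts on $A$, and reading off tiles along an orbit gives a tiling of the plane. If the orbit has $\ell$ elements, its stabilizer has index $\ell$ and contains $\ell\mathbb Z^2$. We obtain a tiling of the $\ell\times\ell$ torus. Since $\ell\le N$ and the machine does not halt within $N$ steps, Lemma 8 shows that $\ell$ is even.

Hence $|A|$ is even, and the averaged likelihood does not depend on $\theta$. Lemma 1 gives the bound. If the machine never halts, letting $N\to\infty$ gives $r_n\ge6^{-9}/2$ for all $n$. With part 2, the effect is uniformly transportable exactly when the machine halts. □

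**Corollary 1.** *With several controllable sets:*

(a) *No system of finite, mechanically checkable obstructions, such as hedges, is sound and complete for the failure of uniform transportability.*

(b) *No computable function of the instance bounds the cost of error $6^{-9}/4$ over all uniformly transportable instances.*

*Proof.* A system as in (a) would make non-halting recursively enumerable. For (b), suppose cost $n$ suffices. By part 3, the machine halts within $N$ steps for every $N>2\cdot6^9n$. A computable bound on $n$ would therefore decide halting. □

## 6 SUMMARY AND DISCUSSION

We have asked when experiments on controllable variables give a target effect the error guarantee of a randomized trial. For one controllable set, $\mathbf{uID^z}$ decides this in polynomial time, and every effect that can be estimated uniformly can also be sampled exactly. For several controllable sets the question is undecidable, although identification in the same setting has complete algorithms.

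Our designs may pause one unit while another advances. The lower bounds also hold for designs that must fix each intervention before opening a unit, but we have not characterized what those designs can achieve. The constant in Theorem 1 may be large, and we have not optimized it. Finally, the number of controllable sets in Theorem 2 grows with the machine. Whether the problem is decidable for two sources remains open.
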